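# Sharp Accuracy Limits for Certified Invariant-Ellipsoid Control from Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how accurate data must be for a globally certified invariant-ellipsoid design. With exact data, Dinh, Dogadin, and Peregudin certify any tolerance for a discrete-time linear system, even when the infimum of the trace objective is unattained. We allow errors that leave the plant matrices uncertain by $\varepsilon$ in norm. For each $n\ge2$, we give two well-conditioned $n$-state plants at distance $2\varepsilon$ such that every gain is suboptimal by more than $\varepsilon^{2/(n+1)}$ for one of them. With Gaussian errors and bounded average excitation, tolerance $\delta$ therefore requires order $\delta^{-(n+1)}$ samples, whereas order $\delta^{-1}$ suffices for LQR. The exponent is sharp. Under the plant assumptions of the exact-data method and for small $\varepsilon$, a modified algorithm certifies a gap $O(\varepsilon^{2/(\nu+1)})$, where $\nu$ is the controllability index. For certificates based on a Lyapunov inequality common to all plants within distance $\varepsilon$, we also find the exact order of the smallest gap at every such plant. With one input and $n\ge2$, it is $\varepsilon$ if the infimum is attained and $\varepsilon^{2/(n+1)}$ otherwise.

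## I. Introduction

An invariant ellipsoid encloses the response of a linear system to all disturbances of bounded amplitude [2], [3]. For a fixed scalar parameter, a Riccati equation gives the feedback minimising the trace of the output enclosure [4]. Dinh, Dogadin, and Peregudin [1] optimise this parameter over its whole open domain and certify the result from a finite batch of data. Their guarantee covers an infimum approached only at the boundary. It requires exact measurements, and they leave measurement uncertainty open.

Robust data-based design treats all plants compatible with a noisy batch, using Petersen's lemma [5] or a matrix S-lemma [6]. Invariant sets can also be obtained from noisy data [7], [8]. These results supply valid designs. Our question is how close any such design can come to the optimum of the true plant.

For LQR, this question is well understood. A model error $\varepsilon$ produces excess cost $O(\varepsilon^2)$ [9], and statistical lower bounds are available [10]. Tsiamis et al. [11] show that the difficulty of learning can grow exponentially with the controllability index. Zeng et al. [12] obtain hard stabilisation problems from nearby plants that share no stabilising gain. In [11], the index affects the cost of stabilisation and the constant in the regret, but not the rate. We borrow the use of two nearby chains from [11], [12], together with the classical $\varepsilon^{1/n}$ eigenvalue sensitivity of a Jordan block [13].

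Our main result is that, for invariant ellipsoids, the controllability index changes the rate itself. A shift register gives a lower bound for every design method (Theorem 1). A lower cutoff on the parameter and an explicit enlargement of the ellipsoid attain the same exponent (Theorem 2). Finally, for common Lyapunov certificates under unstructured uncertainty, we determine the exact exponent plant by plant (Theorem 3). It can fall below one only at the unattained boundary infimum that the exact-data method accommodates.

## II. Problem and Inexact Data

The plant is
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Cx_k+Du_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$, and $\|w_k\|\le1$. Put $\Theta=[A\ B\ E]$, $d=n+m+r$, $F_K=A+BK$, and $C_K=C+DK$. Norms are Euclidean or spectral. We write $a\asymp b$ when $a/b$ stays between two positive constants.

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, $C^\top D=0$, $D^\top D\succ0$, and $E\neq0$.

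These are the plant assumptions of [1]. The controllability index $\nu$ is the least integer for which
$$\operatorname{rank}[B\ \ AB\ \cdots\ A^{\nu-1}B]=n.\tag{2}$$

### A. What do exact data provide?

A pair $(\alpha,K)$ is *admissible* if $\rho(F_K)^2<\alpha<1$. The solution of
$$P=\alpha^{-1}F_KPF_K^\top+(1-\alpha)^{-1}EE^\top$$
then gives an invariant ellipsoid $\mathcal E(P)=\{P^{1/2}v:\|v\|\le1\}$, with objective $J(\alpha,K)=\operatorname{tr}(C_KPC_K^\top)$. Let $f(\alpha)$ be its infimum over admissible gains, and let $J_\star=\inf_{0<\alpha<1}f(\alpha)$.

For an admissible pair, set $S^K=\sum_{k\ge0}\alpha^{-k}(F_K^k)^\top C_K^\top C_KF_K^k$. Cyclicity of the trace shows that
$$P=\alpha^{-1}F_KPF_K^\top+Q\quad\Longrightarrow\quad \operatorname{tr}(C_KPC_K^\top)=\operatorname{tr}(S^KQ).\tag{3}$$

Under Assumption 1, we use the following facts from standard LQR theory and [1, Lemmas 1 and 2]. Trajectories in cost calculations have $w=0$.

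The minimum of $\sum_k\alpha^{-k}\|z_k\|^2$ from $x_0=x$ is $x^\top S(\alpha)x$, and an admissible gain $K(\alpha)$ attains it. The Riccati solution $S(\alpha)$ is continuous in $(\alpha,\Theta)$ and non-increasing in $\alpha$. It satisfies $S(\alpha)\succeq S_-\succ0$, where $x^\top S_-x$ is the minimum of $\sum_{k<n}\|z_k\|^2$. With $\lambda=\lambda_{\min}(S_-)$ and $c=\operatorname{tr}(E^\top S_-E)>0$,
$$f(\alpha)=\frac{g(\alpha)}{1-\alpha},\qquad g(\alpha)=\operatorname{tr}(E^\top S(\alpha)E)\ge c.\tag{4}$$

Given exact full-rank data and $\eta>0$, the algorithm of [1, Theorem 1] finds $\alpha_0$ and $L$ with
$$L\le J_\star\le f(\alpha_0)\le L+\eta.\tag{5}$$

### B. Compatible plants and certificates

We add an error to the measured transitions:
$$X^+=\Theta M+V,\qquad \|V\|\le\sigma,\qquad Z=CX+DU.$$
The measured matrix $M=[X^\top\ U^\top\ W^\top]^\top$ has rank $d$, so $C$ and $D$ are known. Let $\mathcal B(\Theta,\varepsilon)$ denote the closed norm ball around $\Theta$.

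Every compatible plant lies in $\mathcal B(\widehat\Theta,\sigma\|M^\dagger\|)$, where $\widehat\Theta=X^+M^\dagger$. Conversely, if the realised error is zero, every plant in $\mathcal B(\Theta,\sigma/\|M\|)$ is compatible. We therefore work with balls. A tilde marks quantities belonging to a plant $\widetilde\Theta$ in the ball.

A *certificate* on a ball is a tuple $(\alpha,K,P,\underline J,\overline J)$ with $P\succeq0$ and $\overline J=\operatorname{tr}(C_KPC_K^\top)$. For every plant in the ball, it must satisfy $\underline J\le\widetilde J_\star$ and
$$\rho(\widetilde F_K)^2<\alpha<1,\qquad P\succeq\alpha^{-1}\widetilde F_KP\widetilde F_K^\top+(1-\alpha)^{-1}\widetilde E\widetilde E^\top.\tag{6}$$
Then $\mathcal E(P)$ is invariant for all these plants, and
$$\underline J\le\widetilde J_\star\le\widetilde J(\alpha,K)\le\overline J.$$
The *gap* is $\overline J-\underline J$. The output of [1] is a certificate for radius zero.

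## III. A Lower Bound for Every Design Method

### A. Two shift registers

A small parameter is admissible only when all closed-loop poles are close to the origin. In a long chain, a small model error prevents this.

Let $n\ge2$, and let $A_0$ be the shift matrix with $A_0e_1=0$ and $A_0e_{i+1}=e_i$. Consider
$$A_\theta=A_0+\theta e_ne_1^\top,\qquad B=e_n,\qquad E=e_1,\qquad z=[e_1^\top x\ \ u]^\top.\tag{7}$$
These plants satisfy Assumption 1 with $\nu=n$ and are stable for $|\theta|<1$. The controllability matrix of $(A_\theta,B)$ and the observability matrix of $(e_1^\top,A_\theta)$ are permutation matrices.

**Theorem 1 (Unavoidable loss).** *Let $n\ge2$, $0<\varepsilon<1$, and $t=\varepsilon^{2/(n+1)}$. Both plants (7) with $\theta=\pm\varepsilon$ have $J_\star\le1+\varepsilon^2$. Moreover:*

*(a) For any gain $K$, if $\theta\in\{\pm\varepsilon\}$ satisfies $\theta Ke_1\ge0$, then every $\alpha$ admissible for this plant and gain gives*
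$$J(\alpha,K)\ge\frac1{1-t}>J_\star+t.\tag{8}$$

*(b) If one state feedback, linear or nonlinear, makes $\mathcal E(P)$ invariant for both plants, then $P_{11}\ge1/(1-t)$.*

*Proof:* The gain $K=-\theta e_1^\top$ gives $F_K=A_0$ and $J=(1+\theta^2)/(1-\alpha)$ for all $0<\alpha<1$. Thus $J_\star\le1+\varepsilon^2=1+t^{n+1}$, which also proves the last inequality in (8).

For (a), put $b=\theta+Ke_1$, so that $|b|\ge\varepsilon$. The companion matrix $F_K$ has $|\det F_K|=|b|$. Admissibility therefore gives $\alpha>\varepsilon^{2/n}\ge t^2$. Since $F_Ke_1=be_n$ and $e_1^\top F_K^{n-1}=e_n^\top$, the terms $k=0$ and $k=n$ of $S^K$ yield
$$J(\alpha,K)\ge\frac{1+\varepsilon^2\alpha^{-n}}{1-\alpha}.$$
If $\alpha\ge t$, this is at least $1/(1-t)$. If $\alpha<t$, then $\varepsilon^2\alpha^{-n}>t$, and it is at least $(1+t)/(1-t^2)=1/(1-t)$.

For (b), let $h(y)=(y^\top Py)^{1/2}$ be the support function of the ellipsoid. Write $\pi_i=P_{ii}$ for $i\le n$, and $\pi_{n+1}=\varepsilon^2\pi_1$. Choosing the signs of $\theta$ and $w$ shows that, for $x\in\mathcal E(P)$ and all $y$,
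$$h(y)\ge|y^\top(A_0x+e_nu(x))|+\varepsilon|y_n|\,|e_1^\top x|+|y_1|.$$
Maximising over $x$ gives
$$h(y)\ge|y_1|+|y_n|\sqrt{\pi_{n+1}}\ \text{ for all }y,\qquad h(y)\ge|y_1|+h(A_0^\top y)\ \text{ if }y_n=0.\tag{9}$$
Take $y=e_1\pm se_i$ with $s\ge0$, square, and average over the sign. We obtain
$$\pi_1+s^2\pi_i\ge(1+s\sqrt{\pi_{i+1}})^2,\qquad 2\le i\le n.\tag{10}$$
For $i=n$, this uses the first inequality in (9). For $i<n$, it uses the second, convexity of the square, and the triangle inequality
$$h(e_2+se_{i+1})+h(e_2-se_{i+1})\ge2s\sqrt{\pi_{i+1}}.$$

Taking $i=n$, first with $s=0$ and then with small $s>0$, shows that $\pi_1>1$. Put $a=1-1/\pi_1$. For $i=n,\dots,2$ in turn, the choice $s=(\pi_1-1)/\sqrt{\pi_{i+1}}$ in (10) gives $\pi_i\ge\pi_{i+1}/a>0$. Hence $\pi_2\ge a^{1-n}\varepsilon^2\pi_1$.

Finally, (9) with $y=e_1$ gives $\sqrt{\pi_1}\ge1+\sqrt{\pi_2}$. Consequently
$$\varepsilon a^{(1-n)/2}\le\sqrt{\pi_2/\pi_1}\le1-\pi_1^{-1/2}\le a.$$
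Thus $a\ge t$, which proves (b). $\square$

Part (a) permits the parameter and the ellipsoid to be chosen after the plant is revealed. Part (b) uses no Lyapunov inequality. Neither part needs uncertainty in $B$ or $E$.

### B. The number of noisy samples

By (8), a good gain reveals the sign of $\theta$. Design is therefore at least as hard as testing between the two plants.

**Corollary 1 (Sample lower bound).** *Let $0<\delta<1$ and $\varepsilon=\delta^{(n+1)/2}$. A possibly randomised method chooses $v_1,\dots,v_T\in\mathbb R^d$ adaptively, with $\mathbb E\sum_j\|v_j\|^2\le T$. It observes $\Theta v_j+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. Suppose that, for each plant (7) with $\theta=\pm\varepsilon$, it returns an admissible pair with $J\le J_\star+\delta$ with probability at least $3/4$. Then*
$$T\ge\tfrac14\sigma^2\delta^{-(n+1)}.$$

*Proof:* Here $t=\delta$, so success requires $\theta Ke_1<0$. The two laws of the experiment therefore have total variation distance at least $1/2$. Their conditional means at step $j$ differ by at most $2\varepsilon\|v_j\|$. By the chain rule, their relative entropy is at most $2\varepsilon^2T/\sigma^2$. Pinsker's inequality gives $1/2\le\varepsilon\sqrt T/\sigma$. $\square$

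## IV. A Certificate for All Compatible Plants

We now show that the exponent in Theorem 1 is attainable. The loss is governed by the size of the whole value matrix, whereas the objective sees only its restriction to the disturbance directions.

### A. Enlarging a nominal ellipsoid

Let $x^\top S_+x$ be the minimum of $\sum_{k<\nu}\|z_k\|^2$ over inputs steering $x_0=x$ to $x_\nu=0$. Extending these inputs by zeros shows that $S_+\succeq S_-$. Define
$$\mu=\max_{\|x\|=1}\operatorname{dist}\bigl(A^{\nu-1}x,\ \operatorname{im}[B\ \cdots\ A^{\nu-2}B]\bigr),$$
where the subspace is $\{0\}$ if $\nu=1$. Minimality of $\nu$ implies $\mu>0$.

**Lemma 1 (Growth of the value matrix).** *Under Assumption 1, for $0<\alpha<1$,*
$$S(\alpha)\preceq\alpha^{1-\nu}S_+,\qquad \|S(\alpha)\|\ge\lambda\mu^2\alpha^{1-\nu}.$$

*Proof:* The inputs defining $S_+$, followed by zeros, give the first bound. From a unit vector attaining $\mu$, every input sequence has $\|x_{\nu-1}\|\ge\mu$. The cost from that time onwards is at least $\alpha^{1-\nu}\lambda\mu^2$. $\square$

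The next step treats the model error as an additional disturbance, using the standard outer bound for a sum of ellipsoids [2]. Put
$$\gamma=n/\lambda+\|(D^\top D)^{-1}\|+1/c.$$

**Proposition 1 (Robust enlargement).** *Let $\Theta$ satisfy Assumption 1, let $(\alpha,K)$ be admissible, and suppose that*
$$0<\beta:=\varepsilon\Bigl(\frac{2\gamma\operatorname{tr}S^K}{1-\alpha}\Bigr)^{1/2}<1.$$
*Set $s=(1-\alpha)\beta/2$ and $\overline J=J(\alpha,K)/(1-\beta)^2$, and solve*
$$P=\frac{F_KPF_K^\top}{\alpha}+\frac{EE^\top}{1-\alpha-2s}+\frac{\varepsilon^2\gamma\overline J}{s}I.\tag{11}$$
*Then $\operatorname{tr}(C_KPC_K^\top)=\overline J$, and $(\alpha+s,K,P)$ satisfies (6) on $\mathcal B(\Theta,\varepsilon)$.*

*Proof:* By (3), the trace equals $J(\alpha,K)/(1-\beta)+\beta\overline J=\overline J$.

We have $S_-\preceq\sum_{k<n}(F_K^k)^\top C_K^\top C_KF_K^k$ and $F_KPF_K^\top\preceq P$. Together these give $\lambda\operatorname{tr}P\le n\overline J$. Since $C^\top D=0$, also $\operatorname{tr}(KPK^\top)\le\|(D^\top D)^{-1}\|\overline J$. With $\overline J\ge c$, it follows that
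$$\operatorname{tr}P+\operatorname{tr}(KPK^\top)+1\le\gamma\overline J.$$
For a plant in the ball, put $\Delta_F=\widetilde F_K-F_K$ and $\Delta_E=\widetilde E-E$. Then
$$\Delta_FP\Delta_F^\top+\Delta_E\Delta_E^\top\preceq\varepsilon^2\max\{\operatorname{tr}P+\operatorname{tr}(KPK^\top),1\}I\prec\varepsilon^2\gamma\overline JI.$$
For $a,b>0$, we have $(G+H)(G+H)^\top/(a+b)\preceq GG^\top/a+HH^\top/b$. Applying this twice gives
$$\frac{\widetilde F_KP\widetilde F_K^\top}{\alpha+s}+\frac{\widetilde E\widetilde E^\top}{1-\alpha-s}\preceq\frac{F_KPF_K^\top}{\alpha}+\frac{EE^\top}{1-\alpha-2s}+\frac{\Delta_FP\Delta_F^\top+\Delta_E\Delta_E^\top}{s}\prec P.$$
As $P\succ0$, strictness also gives $\rho(\widetilde F_K)^2<\alpha+s$. $\square$

### B. Keeping the parameter away from zero

Raising a small parameter to $\tau$ multiplies the cost by at most $1/(1-\tau)$. In exchange, it limits $\beta$ to order $\varepsilon\tau^{(1-\nu)/2}$. We balance these effects using
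$$\chi(\Theta)^2=24(\nu+1)\,\gamma\,\operatorname{tr}(S_+)\operatorname{tr}(E^\top S_+E)/c.\tag{12}$$

When the plant varies, we keep $\nu$ fixed. The upper bound in Lemma 1 needs only (2), not minimality. Assumption 1 and (2) persist under small changes of $\Theta$. The matrices $S_\pm$ are values of finite, strictly convex quadratic programmes with constraints of full row rank, so they and $\chi(\Theta)$ vary continuously.

> **Algorithm 1: Certified design from inexact data**
>
> **Require:** $\widehat\Theta$, $\varepsilon$, $\nu$, and $\chi$ as in Theorem 2; $\eta>0$.
>
> 1. Set $\tau=(\chi\varepsilon)^{2/(\nu+1)}$ and $\phi=(1+3\tau)/(1-\tau)$.
> 2. Run the method of [1] with $X^+$ replaced by $\widehat\Theta M$, obtaining (5) for $\widehat\Theta$.
> 3. Replace $\alpha_0$ by $\nu/(\nu+1)$ if this lowers $f$.
> 4. Set $\alpha=\max\{\alpha_0,\tau\}$ and compute $K=K(\alpha)$.
> 5. Apply Proposition 1 and return $(\alpha+s,K,P,L/\phi,\overline J)$.

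**Theorem 2 (Matching certificate).** *Suppose that every plant in $\mathcal B(\widehat\Theta,\varepsilon)$ satisfies Assumption 1, condition (2), and $\chi(\widetilde\Theta)\le\chi$, where $0<\chi\varepsilon\le1/2$. With exact arithmetic and exact Riccati solutions, Algorithm 1 returns a certificate on this ball. For every plant in the ball,*
$$\overline J-\underline J\le(\phi^2-1)\widetilde J_\star+\phi\eta.\tag{13}$$
*In particular, near a fixed plant the gap is $O(\varepsilon^{2/(\nu+1)}+\eta)$.*

*Proof:* Take any plant in the ball as the nominal plant. Take any $\alpha_0$ with $f(\alpha_0)\le f(\nu/(\nu+1))$, and put $\alpha=\max\{\alpha_0,\tau\}$. We claim that Proposition 1 applies to $(\alpha,K(\alpha))$ and gives
$$\overline J\le\phi f(\alpha_0).\tag{14}$$

Write $c_+=\operatorname{tr}(E^\top S_+E)\ge c$. By (4) and Lemma 1,
$$\frac c{1-\alpha_0}\le f(\alpha_0)\le(\nu+1)(1+1/\nu)^{\nu-1}c_+\le3(\nu+1)c_+.$$
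Also $\tau\le4^{-1/(\nu+1)}\le\nu/(\nu+1)$. Hence $(1-\alpha)^{-1}\le3(\nu+1)c_+/c$. Lemma 1 and (12) now give
$$\beta^2\le\chi^2\varepsilon^2\tau^{1-\nu}/4=\tau^2/4.$$
Monotonicity of $g$ gives $f(\alpha)\le f(\alpha_0)/(1-\tau)$. Convexity gives $(1-\tau/2)^{-2}\le1+3\tau$ on $[0,1]$. This proves (14).

Applied at $\widehat\Theta$, the claim proves (6) and $\overline J\le\phi(L+\eta)$ for the returned design.

Now apply it at any $\widetilde\Theta$ in the ball. The $\varepsilon$-ball around that plant contains $\widehat\Theta$, whose infimum is at least $L$. Therefore $L\le\phi\widetilde f(\alpha_0)$ for every eligible $\alpha_0$, and so $L/\phi\le\widetilde J_\star$. This validates the lower bound. Finally, $\overline J-\underline J\le(\phi^2-1)L/\phi+\phi\eta$, which gives (13). $\square$

The sample exponent in Corollary 1 is also attained. If resets are allowed, use each of the $d$ coordinate vectors $T/d$ times. Least squares then has mean squared Frobenius error $nd^2\sigma^2/T$. By Markov's inequality, its error is at most $2\sigma d\sqrt{n/T}$ with probability at least $3/4$. For a fixed plant and noise level, $O(\delta^{-(\nu+1)})$ samples therefore suffice as $\delta\downarrow0$.

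## V. The Exact Order for a Given Plant

Theorems 1 and 2 settle the worst case. For an individual plant, we need the behaviour of $f$ at the boundary and a sharper lower bound on the perturbed infimum.

### A. Behaviour at the boundary

Although $S(\alpha)$ may diverge as $\alpha\downarrow0$, the costates generated by the disturbance remain controlled whenever $g$ is bounded.

Let $(x_k,u_k,z_k)$ be the optimal trajectory from a column $e$ of $E$. Put $p_k=\alpha^{-k}S(\alpha)x_k$ and $\zeta_k=\alpha^{-k}z_k$. The optimality conditions are
$$[A\ B]^\top p_{k+1}+[C\ D]^\top\zeta_k=\begin{bmatrix}p_k\\0\end{bmatrix}.\tag{15}$$
Controllability makes $[A\ B]^\top$ injective. We will also use the one-step bound
$$x^\top S(\alpha)x\ge\alpha^{-1}\lambda\operatorname{dist}(Ax,\operatorname{im}B)^2.\tag{16}$$

**Lemma 2 (Boundary regularity).** *Let Assumption 1 hold and let $g$ be bounded. Then $f$ extends analytically to $\alpha=0$. Moreover, for some $\ell\ge1$, $\|p_k\|=O(\ell^k)$ uniformly in $k\ge0$ and $0<\alpha\le1/2$.*

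*Proof:* The matrix $G=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ has full column rank. Indeed, a vector $(x,u)$ in its kernel has $u=0$, $Cx=0$, and $Ax=0$, so observability gives $x=0$.

The Riccati equation says that $S=S(\alpha)$ is the Schur complement of the input block in $H=G^\top\operatorname{diag}(\alpha^{-1}S,I)G$. Hence $S^{-1}$ is the leading block of $H^{-1}$. The weighted minimum-norm formula then gives $S^{-1}=\Phi(\alpha S^{-1})$, where
$$p^\top\Phi(\Omega)p=\min\Bigl\{\xi^\top\Omega\xi+\|\zeta\|^2:\ [A\ B]^\top\xi+[C\ D]^\top\zeta=\begin{bmatrix}p\\0\end{bmatrix}\Bigr\}.$$
Since $[A\ B]^\top$ is injective, $\|\zeta\|^2$ is positive definite on the kernel of this constraint. Thus $\Phi$ is analytic on symmetric matrices near zero.

By the implicit function theorem, $\Omega=\alpha\Phi(\Omega)$ has a unique small solution $\Omega(\alpha)$, analytic near $\alpha=0$. As $\|S^{-1}\|\le1/\lambda$, this solution equals $\alpha S^{-1}$ for small positive $\alpha$. Therefore $S$ and $g$ are meromorphic at zero. Boundedness removes the singularity of $g$, proving the first assertion.

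For the second, $\|z_k\|^2\le x_k^\top Sx_k\le\|Sx_k\|^2/\lambda$ gives $\|\zeta_k\|\le\lambda^{-1/2}\|p_k\|$. Injectivity in (15) yields $\|p_{k+1}\|\le\ell\|p_k\|$, with $\ell\ge1$ independent of $\alpha$. It remains to bound $p_0$.

Suppose that $\|p_0\|\to\infty$ along a sequence $\alpha\downarrow0$. After a diagonal extraction, $(p_k,\zeta_k)/\|p_0\|$ converges for every $k$. The limit $(\bar p_k,\bar\zeta_k)$ solves (15), has size $O(\ell^k)$, and satisfies $\|\bar p_0\|=1$. Also $\bar\zeta_0=0$, because $\|z_0\|^2\le g(\alpha)$.

Some $\bar\zeta_k$ is nonzero. Otherwise (15) would give $B^\top(A^\top)^i\bar p_n=0$ for $0\le i<n$, hence $\bar p_n=0$ and $\bar p_0=0$. Let $j$ be the first index with $\bar\zeta_j\neq0$.

By (16), there is $\bar u$ with $Ae+B\bar u=0$. Pairing the limiting equation (15) at $k=0$ with $(e,\bar u)$ gives $\bar p_0^\top e=0$. Next, pair the limiting equations with the optimal trajectory at a small $\alpha$ and sum over $k$. Since $\|x_k\|=O(\alpha^{k/2})$, the sum telescopes:
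$$\sum_{k\ge j}\alpha^k\bar\zeta_k^\top\zeta_k=\bar p_0^\top e=0.$$
Divide by $\alpha^j\|p_0\|$. The terms with $k>j$ total $O(\sum_{k>j}\alpha^{k-j}\ell^{2k})$, which tends to zero. Along the subsequence we obtain $\|\bar\zeta_j\|^2=0$, a contradiction. $\square$

**Lemma 3 (One-sided perturbation bound).** *Under Assumption 1, there is $C_0$ such that $\widetilde J_\star\ge J_\star-C_0\varepsilon$ on $\mathcal B(\Theta,\varepsilon)$ for all small $\varepsilon$.*

*Proof:* It suffices to show $\widetilde f(\alpha)\ge J_\star-O(\varepsilon)$ whenever $\widetilde f(\alpha)\le J_\star$, with a constant depending only on the nominal plant. If $g$ is unbounded, choose $\alpha_1$ with $g(\alpha_1)>J_\star$. Otherwise set $\alpha_1=(2\ell)^{-2}$.

Suppose first that $\alpha\ge\alpha_1$. Then $(1-\alpha)^{-1}\le J_\star/\widetilde c$ and $\widetilde S(\alpha)\preceq\widetilde S(\alpha_1)$ are uniformly bounded. Proposition 1, centred at $\widetilde\Theta$ with its optimal gain, has $\beta=O(\varepsilon)$. It gives $J_\star\le\widetilde f(\alpha)/(1-\beta)^2$, as required.

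Now suppose that $\alpha<\alpha_1$. If $g$ is unbounded, continuity gives $\widetilde f(\alpha)\ge\widetilde g(\alpha_1)>J_\star$ for small $\varepsilon$, so this case does not arise.

If $g$ is bounded, take corresponding columns $e$ and $\tilde e$ of $E$ and $\widetilde E$. The perturbed optimal trajectory from $\tilde e$ costs at most $J_\star$. Since $\widetilde S(\alpha)\succeq\widetilde\lambda I$ and $D^\top D\succ0$, it satisfies $\|(\tilde x_k,\tilde u_k)\|=O(\alpha^{k/2})$. Pairing it with the nominal equation (15) and using Lemma 2 gives
$$\zeta_k^\top\tilde z_k=p_k^\top\tilde x_k-p_{k+1}^\top\tilde x_{k+1}+O(\varepsilon2^{-k}).$$
The sum over $k$ is $p_0^\top\tilde e+O(\varepsilon)=e^\top S(\alpha)e+O(\varepsilon)$. Using $\|\tilde z_k\|^2\ge2z_k^\top\tilde z_k-\|z_k\|^2$, we find
$$\tilde e^\top\widetilde S(\alpha)\tilde e\ge2\sum_k\zeta_k^\top\tilde z_k-e^\top S(\alpha)e\ge e^\top S(\alpha)e-O(\varepsilon).$$
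Summing over columns and dividing by $1-\alpha\ge3/4$ gives $\widetilde f(\alpha)\ge f(\alpha)-O(\varepsilon)\ge J_\star-O(\varepsilon)$. $\square$

### B. The smallest possible gap

Let $\Gamma(\varepsilon)$ be the infimum of the gaps of certificates on $\mathcal B(\Theta,\varepsilon)$. For $\delta>0$, let $a(\delta)$ be the largest parameter with $f(\alpha)\le J_\star+\delta$. Every certificate must leave slack in the nominal Lyapunov inequality, and the value matrix determines the cost of that slack.

**Theorem 3 (Exact accuracy requirement).** *Let $\Theta$ satisfy Assumption 1 and have controllability index $\nu$.*

*(a) A certificate on $\mathcal B(\Theta,\varepsilon)$ with gap at most $\delta$ exists only if*
$$\varepsilon\le\frac{\delta\,a(\delta)^{(\nu-1)/2}}{2\lambda\mu\|E\|}.\tag{17}$$

*(b) If $J_\star$ is attained, then $\Gamma(\varepsilon)\asymp\varepsilon$ as $\varepsilon\downarrow0$.*

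*(c) Otherwise $f(\alpha)=J_\star+\kappa\alpha^q+O(\alpha^{q+1})$ for some $\kappa>0$ and integer $q\ge1$, and*
$$\Gamma(\varepsilon)\asymp\varepsilon^{2q/(2q+\nu-1)}\qquad(\varepsilon\downarrow0).\tag{18}$$
*If also $m=1$ and $n\ge2$, then $q=1$ and the exponent is $2/(n+1)$.*

*Proof:* For a certificate, put
$$R=P-\alpha^{-1}F_KPF_K^\top-(1-\alpha)^{-1}EE^\top\succeq0.$$
By (3), $\overline J=J(\alpha,K)+\operatorname{tr}(S^KR)$. For unit vectors $y$ and $v$, apply (6) to the plants with $\widetilde E=E\pm\varepsilon yv^\top$ and unchanged $A,B$. This gives
$$R\succeq(1-\alpha)R\succeq\pm\varepsilon(Evy^\top+yv^\top E^\top).$$

Multiply on both sides by $N=(S^K)^{1/2}$. The trace of a matrix dominating both $H$ and $-H$ is at least the sum of the absolute eigenvalues of $H$. For $H=v_1v_2^\top+v_2v_1^\top$, this sum is $2\|v_1\|\|v_2\|$. Maximising over $y$ and $v$ therefore yields
$$\operatorname{tr}(S^KR)\ge2\varepsilon\|NE\|\,\|N\|.$$
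Since $S^K\succeq S(\alpha)\succeq\lambda I$ and $\underline J\le J_\star$, Lemma 1 gives
$$\overline J-\underline J\ge\bigl(f(\alpha)-J_\star\bigr)+2\lambda\mu\|E\|\,\varepsilon\,\alpha^{(1-\nu)/2}.\tag{19}$$
If the gap is at most $\delta$, the first term forces $\alpha\le a(\delta)$. The second then gives (17).

For (b), inequality (19) gives the lower bound. For the upper bound, apply Proposition 1 at a minimiser, where $\beta=O(\varepsilon)$, and take $\underline J$ from Lemma 3.

For (c), $f$ is continuous and diverges at one, so its infimum is approached at zero. By monotonicity, $g(\alpha)\uparrow J_\star$ as $\alpha\downarrow0$. Lemma 2 and the strict inequality $f>J_\star$ give the stated expansion. It follows that $f(\alpha)-J_\star\ge\kappa_0\alpha^q$ on all of $(0,1)$, for some $\kappa_0>0$.

Put $\alpha_\varepsilon=\varepsilon^{2/(2q+\nu-1)}$, so that $\varepsilon\alpha_\varepsilon^{(1-\nu)/2}=\alpha_\varepsilon^q$. If $\alpha\ge\alpha_\varepsilon$, the first term of (19) is at least a constant times $\alpha_\varepsilon^q$. If $\alpha<\alpha_\varepsilon$, the same holds for the second term. This proves the lower bound in (18).

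For the upper bound, apply Proposition 1 to $(\alpha_\varepsilon,K(\alpha_\varepsilon))$. Lemma 1 gives $\beta=O(\alpha_\varepsilon^q)$, so $\overline J=J_\star+O(\alpha_\varepsilon^q)$. Lemma 3 supplies $\underline J=J_\star-C_0\varepsilon$, and $\varepsilon\le\alpha_\varepsilon^q$.

Finally, let $m=1$ and $n\ge2$. Then $\nu=n$ and $AB\notin\operatorname{im}B$. By (16), $b(\alpha)=B^\top S(\alpha)B$ satisfies $1/b(\alpha)=O(\alpha)$. For a column $e$ of $E$, with $Ae+B\bar u=0$, one Bellman step gives
$$e^\top S(\alpha)e=\|Ce\|^2+\min_u\Bigl\{\|D\|^2u^2+\frac{b(\alpha)}{\alpha}(u-\bar u)^2\Bigr\}=\|Ce\|^2+\frac{\|D\|^2\bar u^2}{1+\alpha\|D\|^2/b(\alpha)}.$$
Thus $g(\alpha)=J_\star+O(\alpha^2)$, and $f(\alpha)=J_\star(1+\alpha)+O(\alpha^2)$. Hence $q=1$. $\square$

The lower bounds in Theorem 3 concern certificates of the form (6) and use uncertainty in $E$. Theorem 1 has neither restriction. The constants in parts (b) and (c) depend on the plant. Algorithm 1 has explicit constants, but its guaranteed exponent is the worst-case value $2/(\nu+1)$.

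## VI. Worked Examples

### A. The shift register

Table I evaluates (8) at $\varepsilon=10^{-6}$. In every column, both plants have $J_\star\le1+10^{-12}$.

**Table I. Lower bound on the objective of any gain for the worse of the two plants (rounded down)**

| $n$ | 2 | 5 | 11 | 23 | 59 |
|---|---|---|---|---|---|
| $1/(1-t)$ | 1.0001 | 1.0101 | 1.1111 | 1.4624 | 2.7097 |

The upper and lower bounds match uniformly in the dimension. At $\theta=0$, we have $J_\star=1$, $S_\pm=I$, and $\chi^2=24n(n+1)(n+2)\le9^{n+1}$. Inequality (14) uses $\chi$ only at the centre of the ball. For $\varepsilon\le\chi^{-2}$, we have $\tau\le9t$ and $1-\tau\ge1-\sqrt t\ge(1-t)/2$. Over all certificates on this ball, therefore,
$$\frac t{1-t}\le\inf\overline J-1\le\frac{72\,t}{1-t}.$$
For example, with $\varepsilon=n^{-4}$ and large $n$, the best certifiable objective has order $n/\log n$, while the exact-data infimum is one.

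The obstruction comes from the ellipsoidal shape. With $u=0$, the box
$$|e_1^\top x|\le\frac1{1-\varepsilon},\qquad |e_i^\top x|\le\frac{\varepsilon}{1-\varepsilon}\quad(i\ge2)$$
is invariant for both plants in Theorem 1.

### B. An interior minimum and a flatter boundary

Attainment restores the linear rate, but the required accuracy can still be exponential in $n$. Replace $A_\theta$ in (7) by $A_0+\frac12e_1e_1^\top$, a first-order lag with an input delay. The pair $(1/2,0)$ gives $J_\star\le4$, while
$$f(\alpha)\ge\frac{1+1/(4\alpha)}{1-\alpha}.$$
Thus the infimum is attained, and $a(\delta)\le4/5$ for $\delta\le1$.

Here $\mu\ge e_1^\top A^{n-1}e_n=1$. The values $y_k=e_1^\top x_k$, for $k<n$, determine the coordinates of $x_0$ as $y_0$ and $y_k-y_{k-1}/2$. Hence $\lambda\ge4/9$. By (17), a gap $\delta\le1$ requires
$$\varepsilon\le\tfrac98\,\delta\,(4/5)^{(n-1)/2}.$$

Higher boundary order also occurs. For $A=1/2$, $B=E=1$, and $z=[x/2\ \ u]^\top$, the Riccati equation is $S^2+(\alpha-\frac12)S-\alpha/4=0$. It gives
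$$f(\alpha)=\frac12+\frac{\sqrt{1+4\alpha^2}-1}{4(1-\alpha)},$$
so $q=2$. Adjoining a decoupled, undisturbed shift register of length $\nu$, with its own input and output, leaves $f$ unchanged. The resulting plant has $\Gamma(\varepsilon)\asymp\varepsilon^{4/(\nu+3)}$.

## VII. Conclusion

The exact-data hypothesis of [1] can be relaxed to model errors of order $\delta^{(\nu+1)/2}$ for tolerance $\delta$. In the worst case, no design method can tolerate errors of larger order. With Gaussian errors, resets, and bounded average excitation, the corresponding worst-case sample exponent is $\nu+1$. For common Lyapunov certificates, the exact exponent at each plant is fixed by attainment, the controllability index, and the boundary order of the objective. The plant-by-plant classification assumes unstructured uncertainty, and known structure in the errors may permit better rates.
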